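# The Width of Branching Programs for Functions of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a read-once branching program must be to approximate a function of $k$ halfspaces to accuracy $\varepsilon$ under the uniform distribution on $\{0,1\}^n$. For every fixed $k$ and small $\varepsilon$, the answer is $(\sqrt n/\varepsilon)^k$ up to factors polylogarithmic in $1/\varepsilon$. Prefix covers give width $O(nk/\varepsilon)^k$, and even for one halfspace, earlier constructions were either linear in $n$ or superpolynomial in $1/\varepsilon$. We also show that width roughly $(n/\varepsilon)^k$ is necessary if the error must be one-sided, or if only the sizes of the prefix covers are known.

The upper bound uses unbiased rounding to a grid with few scales. The lower bound places the states of a program in $\mathbb R^k$ and applies a discrete form of the Aleksandrov–Bakelman–Pucci maximum principle.

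**Keywords:** Halfspaces, Branching programs, Prefix covers, Space lower bounds.

## 1. Introduction

Approximating a halfspace by a narrow read-once branching program (ROBP) is a basic step in pseudorandomness, approximate counting and learning. Meka and Zuckerman (2010) showed that width $O(n/\varepsilon)$ suffices for error $\varepsilon$. Gopalan, Klivans and Meka (2012) learn any function of $k$ halfspaces with membership queries by building an ROBP of width $(16nk/\varepsilon)^k$. Their running time is essentially the size of this hypothesis.

Their analysis rests on prefix covers. Once a prefix of the input has been read, the function that remains is within $\delta$ of one of $(4k/\delta)^k$ representatives. This number does not depend on $n$. The dimension enters only because the program moves to a representative $n$ times, and adding up these errors forces $\delta\approx\varepsilon/n$.

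We ask how much of this loss is real. Do the $n$ errors have to add up, and must the price be paid once for each halfspace?

Only partial answers follow from earlier work. Every halfspace is $\varepsilon$-close to one whose integer weights have Euclidean norm $\sqrt n\,(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ (De et al., 2014, improving on Servedio, 2007). A truncated counter then gives an ROBP of about that width. This beats $n/\varepsilon$ for constant error but is superpolynomial for polynomially small error. In the other direction, results on the coin problem give width $n^{\Omega(1)}$ for majority and $n^{\Omega(k)}$ for $k$ interleaved majorities (Braverman et al., 2020, 2021).

### 1.1. Our Results

We show that the errors can be made to cancel like the steps of a random walk, and that no program does much better. Below, $c$ and $C$ denote positive absolute constants, logarithms are binary, and $0<\varepsilon\le 1/2$. Unless stated otherwise, inputs are uniform and are read in the order $x_1,\dots,x_n$.

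**Theorem 1 (Upper Bound)** *Every halfspace is $\varepsilon$-approximated by an ROBP of width $O(\sqrt n\log^{4.5}(1/\varepsilon)/\varepsilon)$. Every function of $k$ halfspaces is $\varepsilon$-approximated by an ROBP of width*
$$\left(\frac{Ck\sqrt n\,\log^{4.5}(k/\varepsilon)}{\varepsilon}\right)^k.$$

**Theorem 2 (Lower Bound)** *Let $\varepsilon\le c/k^3$ and $n\ge Ck\log(1/\varepsilon)$. There is an explicit intersection of $k$ halfspaces for which every $\varepsilon$-approximating ROBP has width at least*
$$\left(\frac{c\sqrt n}{k^{3.5}\,\varepsilon\sqrt{\log(1/\varepsilon)}}\right)^k.$$
*Also, approximating majority to a small enough constant error requires width $\Omega(\sqrt n)$.*

For fixed $k$ these bounds differ by a factor $\mathrm{polylog}(1/\varepsilon)$, with no gap in $n$. The next theorem explains why the earlier arguments stop at $n/\varepsilon$. The programs of Meka and Zuckerman err on one side only, and the learner of Gopalan et al. uses only the sizes of the covers. Either restriction forces the larger width.

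**Theorem 3 (When the Errors Add Up)** *Let $\varepsilon\le c/k^3$ and $n\ge Ck\log(n/\varepsilon)$.*

*(a) There is an intersection $f$ of $k$ halfspaces such that every ROBP $M\le f$ that $\varepsilon$-approximates $f$ has width at least $\big(cn/(k^{4.5}\varepsilon\log(n/\varepsilon))\big)^k$.*

*(b) There is a function that is $(\delta,4/\delta^k)$-prefix coverable for all $0<\delta\le1$, and for which every $\varepsilon$-approximating ROBP has width at least $\big(cn/(k\varepsilon\log(n/\varepsilon))\big)^k$.*

In particular, the Meka–Zuckerman sandwiching bound is optimal up to a logarithm. Finally, the exponent $k/2$ survives a change of distribution, but it collapses if the program may choose the order of the variables.

**Theorem 4 (Other Distributions and Orders)** *Let $f$ be a function of $k$ halfspaces.*

*(a) Under any product distribution, $f$ is $\varepsilon$-approximated by an ROBP of width $\big(C\sqrt n\,(k/\varepsilon)^8\big)^k$.*

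*(b) Under the uniform distribution, there is an order of the variables in which $f$ is $\varepsilon$-approximated by an ROBP of width $\sqrt n\,(k/\varepsilon)^{O(k^2)}$.*

Since majority is symmetric, the factor $\sqrt n$ in (b) is necessary.

### 1.2. Other Related Work

The closest lower bounds are those of Braverman, Garg and Woodruff (2020), who use information complexity, and of Braverman, Garg and Zamir (2021), who follow the success probabilities of the states from layer to layer. Our martingale is a vector-valued relative of the latter quantity. To control it we borrow the sliding-plane proof of the parabolic Aleksandrov–Bakelman–Pucci estimate (Krylov, 1976; Tso, 1985). Discrete maximum principles of this kind were developed by Kuo and Trudinger (1990). We prove the version that we need.

Randomized rounding saves a factor of about $\sqrt n$ in Dyer's (2003) algorithm for counting knapsack solutions. Discarding states with small acceptance probability is used for permutation and regular programs by Hoza et al. (2021) and Bogdanov et al. (2022). Our construction combines ideas of both kinds. Lemma 7 uses a maximal dissociated set of weights, as in inverse Littlewood–Offord theory (Tao and Vu, 2009).

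## 2. ROBPs, Halfspaces and Scales

**Definition 5 (ROBPs and Prefix Covers)** *An ROBP of width $W$ has layers $0,\dots,n$ of at most $W$ states each, with one state in layer $0$. A state in layer $i-1$ and the bit $x_i$ determine a state in layer $i$. The last state determines the output. The program $\varepsilon$-approximates $f$ if it disagrees with $f$ with probability at most $\varepsilon$.*

*A function is $(\delta,W)$-prefix coverable if, for each $i$, one can choose at most $W$ of the functions obtained by fixing $x_1,\dots,x_i$ so that each of the others is $\delta$-approximated by a chosen one.*

We write a halfspace as $1\{S(x)>0\}$, where $S(x)=\sum_i w_ix_i-\theta$. After moving $\theta$ slightly, $S$ never vanishes on the cube. For vectors, $|\cdot|$ is the Euclidean norm.

We use the concentration inequality of Esseen (1968). If $X_1,\dots,X_n$ are independent real variables with independent copies $X_i'$, then for all $y$,
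$$\Pr\Big[\big|\textstyle\sum_iX_i-y\big|\le1\Big]\le C\Big(\sum_i \mathbb E\min\{(X_i-X_i')^2,1\}\Big)^{-1/2}.$$

**Lemma 6 (Normalization)** *Let the $x_i$ be independent with means $p_i$. After multiplying $S$ by a positive number,*
$$\Pr[|S|<1]\le\varepsilon\le\Pr[|S|\le1]\qquad\text{and}\qquad\sum_ip_i(1-p_i)\min\{w_i^2,1\}\le C/\varepsilon^2.$$

**Proof** Divide $S$ by the least $r$ with $\Pr[|S|\le r]\ge\varepsilon$, and apply Esseen's inequality. ■

After this normalization, we call $x_i$ *heavy* if $|w_i|>1$ and *light* otherwise.

### 2.1. A Halfspace Has Few Scales

The *scale* of a real number $y\neq0$ is the integer power of two $g$ with $g\le|y|<2g$. The weights of a halfspace can have $n$ different scales, and cancellation can create others. Very few of them are likely to be the scale of $S$.

**Lemma 7 (Few Scales)** *Under the uniform distribution, there is a set of $O(\log^2(1/\varepsilon))$ scales that contains the scale of $S(x)$ with probability at least $1-2\varepsilon$.*

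**Proof** Rescaling $S$ changes the number of scales needed by at most a factor of two, so we may normalize as in Lemma 6. The set $H$ of heavy variables has size $O(\varepsilon^{-2})$, and the light part of $S$ has variance $O(\varepsilon^{-2})$.

Let $D\subseteq H$ be maximal such that the $2^{|D|}$ subset sums of $(w_j)_{j\in D}$ are pairwise more than $2$ apart. Fixing the variables outside $D$ shows that $\varepsilon\le\Pr[|S|\le1]\le2^{-|D|}$. Hence $|D|\le\log(1/\varepsilon)$. By maximality, every heavy weight is within $2$ of a combination of $(w_j)_{j\in D}$ with coefficients in $\{0,\pm1\}$.

Let $\theta'$ be $\theta$ minus the mean of the light part, and put
$$P=\Big\{\sum_{j\in D}c_jw_j-\theta' : c_j\in\mathbb Z,\ |c_j|\le|H|\Big\}.$$
By Chebyshev's inequality, with probability at least $1-\varepsilon$ the value $S(x)$ is within $B=O(\varepsilon^{-2})$ of $P$.

Suppose that the nonzero elements of $P$ have $m$ different scales. Taking one element from every other such scale gives $m'\ge m/2$ numbers, each more than twice the previous one in absolute value. Their subset sums are distinct. Counting the possible coefficients of these sums gives
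$$2^{m'}\le(m'+1)(2m'|H|+1)^{|D|},$$
so $m=O(\log^2(1/\varepsilon))$.

If $S(x)$ is within $B$ of $P$ and $|S(x)|\ge2B$, then its scale equals or neighbors one of these $m$ scales. The range $1\le|S|<2B$ contributes $O(\log(1/\varepsilon))$ more scales. The range $|S|<1$ has probability at most $\varepsilon$. ■

## 3. Approximating Halfspaces via Unbiased Rounding

If $S(x)$ has scale $g$, we can afford an unbiased rounding error of about $g/\sqrt n$ at each step. A grid this fine over the whole range of partial sums could be enormous. We keep only the grid points from which a final value of size $O(g)$ is reasonably likely.

Fix a product distribution and a set $\mathcal G$ of $\Gamma$ scales. Write $S_t=\sum_{i\le t}w_ix_i-\theta$ and $Y_t=S-S_t$.

> **Main Construction.** Let $\delta=\varepsilon/\Gamma$ and $m=\lceil\sqrt{2n\ln(2/\varepsilon)}\rceil$.
>
> Layer $t\geq1$ consists of a dead state, which always leads to rejection, and the points of
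> $$G_t=\bigcup_{g\in\mathcal G}\Big\{y\in\tfrac gm\mathbb Z:\ \Pr\big[|y+Y_t|<4g\big]\ge\delta\Big\}.$$
> Start at $\hat S_0=-\theta$. For $t=1,\dots,n$, let $y=\hat S_{t-1}+w_tx_t$.
>
> - If $y$ is outside the convex hull of $G_t$, go to the dead state.
> - Otherwise let $\hat S_t$ be the nearest point of $G_t$ weakly below or weakly above $y$, chosen at random so that its mean is $y$.
>
> Accept if $\hat S_n>0$.

The random choices are made independently, once for each edge. Every outcome is therefore an ordinary ROBP.

**Lemma 8 (Correctness of the Main Construction)** *The width is at most $8m\Gamma^2/\varepsilon+1$. For some outcome of the random choices, the error is at most $2\varepsilon$ plus the probability that the scale of $S$ is outside $\mathcal G$.*

**Proof** For each $g$ and each value of $Y_t$, at most $8m$ points $y\in\frac gm\mathbb Z$ satisfy $|y+Y_t|<4g$. The probabilities in the definition of $G_t$ thus sum to at most $8m$ for each $g$. This gives $|G_t|\le8m\Gamma/\delta$.

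Let $\pi_t^g(x)=\Pr[\,|S|<2g\mid x_1,\dots,x_t]$. Conditioning on the first time at which $\pi_t^g$ falls below $\delta$ gives
$$\Pr\big[\,|S|<2g\text{ and }\pi_t^g<\delta\text{ for some }t\,\big]\le\delta.$$
This step avoids a union bound over $t$. Call $x$ *safe* if the scale $g$ of $S(x)$ lies in $\mathcal G$ and $\pi_t^g(x)\ge\delta$ for all $t$. The unsafe inputs whose scale lies in $\mathcal G$ have probability at most $\Gamma\delta=\varepsilon$.

Fix a safe $x$ with scale $g$, and put $E_t=\hat S_t-S_t$. Suppose that $|E_{t-1}|<g$. The points of $\frac gm\mathbb Z$ adjacent to $y=S_t+E_{t-1}$ are within $2g$ of $S_t$. Since $\pi_t^g(x)\ge\delta$, they belong to $G_t$. So the program stays alive, and $E_t-E_{t-1}$ has conditional mean zero and absolute value at most $g/m$.

Stop this martingale when $|E_t|\ge g$. By Azuma's inequality, this happens with probability at most $2e^{-m^2/2n}\le\varepsilon$. Otherwise $|E_n|<g\le|S(x)|$ and the output is correct. Averaging over $x$ and fixing the best random choices finishes the proof. ■

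To derive Theorem 1, take $\mathcal G$ from Lemma 7 and replace $\varepsilon$ by $\varepsilon/4$. For a function of $k$ halfspaces, run $k$ programs of error $\varepsilon/k$ in parallel.

### 3.1. Other Distributions and Orders

In both proofs below it suffices to obtain error $O(\varepsilon)$.

**Proof of Theorem 4(a)** By running programs in parallel, we reduce to one halfspace. Complement variables so that all $p_i\le1/2$, and normalize as in Lemma 6.

Round each light weight toward zero to a multiple of $\sqrt{\varepsilon/n}$, and shift the threshold to a value $\theta'$ that preserves the mean of $S$. The change in $S$ has variance at most $\varepsilon$, so its sign changes with probability at most $2\varepsilon$. Let $L$ be the rounded light sum. By Kolmogorov's inequality, its partial sums all stay within $O(\varepsilon^{-3/2})$ of their means, except with probability $\varepsilon$. A counter with $O(\sqrt n/\varepsilon^2)$ states then computes $L$.

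The heavy variables satisfy $\sum p_i=O(\varepsilon^{-2})$. Cut them greedily into $O(\varepsilon^{-5})$ consecutive groups, each of which is a single variable or has $\sum p_i\le\varepsilon^3$. Some group contains two ones with probability $O(\varepsilon)$. We may therefore replace the contribution of group $s$ by the weight $A_s$ of its first one, or by zero if there is none.

We add the $A_s$ using the rounding of Meka and Zuckerman. Let $R_s=\sum_{s'>s}A_{s'}+L-\theta'$, which is independent of $A_1,\dots,A_s$. The events $\{y+R_s>0\}$ are nested as $y$ varies. Hence there are $O(\varepsilon^{-6})$ representative values of $y$ that approximate all of these events to within $\varepsilon^6$. As soon as $A_s$ is known, add it to the running value and move to a representative. One more bit records whether this has been done for the current group. At the end, accept if the running value plus $L$ exceeds $\theta'$.

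These moves cause total error $O(\varepsilon)$. Together with the counter, the width is $O(\sqrt n/\varepsilon^8)$. ■

**Proof of Theorem 4(b)** Normalize each halfspace as in Lemma 6, with $\varepsilon/k$ in place of $\varepsilon$. Call a variable heavy if it is heavy for some halfspace. There are $O(k^3/\varepsilon^2)$ of these. Every other variable has a vector of weights $w_i\in\mathbb R^k$, and $\sum|w_i|^2\le\sigma^2$ for some $\sigma^2=\Theta(k^3/\varepsilon^2)$.

Take a $(\sqrt\varepsilon/\sigma)$-net of the unit sphere, of size $D=(k/\varepsilon)^{O(k)}$. Replace each light $w_i$ by $a_iu_i$, where $u_i$ is a net point nearest to its direction and $a_i$ is $|w_i|$ rounded down to a multiple of $\sqrt{\varepsilon/n}$. Then $\sum|w_i-a_iu_i|^2\le4\varepsilon$. So the centered sum $\sum(x_i-\frac12)w_i$ moves by less than $1/2$, except with probability $4\varepsilon$.

Read the light variables first, grouped by $u_i$. Within a group, keep the scalar sum $\sum a_i(x_i-\frac12)$. By Kolmogorov's inequality, all these counters stay within $\pm\sigma/\sqrt\varepsilon$ except with probability $\varepsilon$. They need $O(\sigma\sqrt n/\varepsilon)$ states. At the end of a group, add its contribution to a running vector, and round that vector to a grid of spacing $1/(2D\sqrt k)$. The vector takes $(k/\varepsilon)^{O(k^2)}$ values, and its total rounding error is at most $1/4$.

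Except with probability $O(\varepsilon)$, the final vector is within distance less than $1$ of the centered light sum, and using it changes none of the $k$ signs. For each value of the vector, we are left with a function of $k$ halfspaces of the heavy variables. Theorem 1 approximates it in width $(k/\varepsilon)^{O(k)}$. ■

## 4. Lower Bounds via Martingales

A program that estimates a sum of random vectors assigns to each state the expected value of its final estimate. These points form a martingale. If the estimate is accurate, most steps of this martingale spread out in every direction. We first show that such a martingale needs a lot of room, even if its remaining steps are arbitrary.

### 4.1. Martingales That Spread

**Lemma 9 (Spreading)** *Let $V_0,\dots,V_N$ be a Markov chain on finite layers, with $V_0$ fixed. Let $z$ map states to $\mathbb R^k$ so that $Z_s=z(V_s)$ is a martingale with respect to the chain, with $Z_0=0$ and $\mathbb E|Z_N|^2\le kN$. Suppose that some states in layers $0,\dots,N-1$ are marked good, and that:*

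1. *for every good $v$ in layer $s$ and every unit vector $u$, $\ \Pr[\langle u,Z_{s+1}-z(v)\rangle\ge\frac18\mid V_s=v]\ge\frac1{32}$;*
2. *the expected number of good states visited is at least $N/2$;*
3. *in each layer, the points $z(v)$ with $v$ good are covered by at most $D$ balls of radius $\frac1{16}$.*

*Then $D\ge(c\sqrt{N/k})^k$.*

**Proof** Let $h(v)$ be the expected number of good states visited from $v$ onward, including $v$. Put
$$\Phi(v)=\frac1{4k}\,\mathbb E\big[|Z_N|^2\mid v\big]-h(v).$$
Then $\Phi(V_0)\le-N/4$, and $\Phi(v)=|z(v)|^2/4k$ on the last layer. For $v$ in layer $s<N$,
$$\mathbb E[\Phi(V_{s+1})\mid v]-\Phi(v)=1\{v\text{ is good}\}.\tag{1}$$

Let $\mathcal L$ be the family of affine functions
$$\ell(p)=\langle y,p\rangle-\xi,\qquad|y|\le\sqrt{N/8k},\quad N/8\le\xi<N/4.$$
Say that $\ell$ *exceeds* a state $v$ if $\ell(z(v))>\Phi(v)$. Every $\ell\in\mathcal L$ exceeds $V_0$. It exceeds no state of the last layer, because $\langle y,p\rangle-|p|^2/4k\le k|y|^2\le\xi$.

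Given $\ell$, let $s$ be the last layer in which it exceeds some state $v$. Let $U_s$ be the supremum of the members of $\mathcal L$ that exceed no state of layer $s+1$. This is a finite convex function that depends only on $s$. The function $\psi=U_s-\ell$ is convex and nonnegative. By the martingale property and (1),
$$0\le\mathbb E[\psi(Z_{s+1})\mid v]\le\mathbb E[\Phi(V_{s+1})\mid v]-\ell(z(v))<1\{v\text{ is good}\}.$$
So $v$ is good, and the expectation is less than $1$.

Take any $p$ within $1/8$ of $z(v)$. By convexity, $\psi\ge\psi(p)$ on some closed halfspace whose boundary passes through $p$. By condition 1, $Z_{s+1}$ lands in that halfspace with conditional probability at least $1/32$. Hence $\psi(p)\le32$.

Charge $\ell$ to the layer $s$ and to a ball from condition 3 that contains $z(v)$. On that ball we have $U_s-32\le\ell\le U_s$. Therefore the functions charged to one ball have slopes within $512$ of each other, and their values at its center lie in an interval of length $32$. Their parameters $(y,\xi)$ lie in a set of volume at most $32\cdot512^k\omega_k$, where $\omega_k$ is the volume of the unit ball. There are at most $ND$ balls in all, so
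$$\frac N8\Big(\frac N{8k}\Big)^{k/2}\omega_k\le ND\cdot32\cdot512^k\omega_k.$$
This gives the claim. ■

### 4.2. Programs That Add

Let $q\ge2$ be a power of two. Let $X_1,\dots,X_N\in\mathbb R^k$ have independent coordinates, each uniform on $\{(2a+1-q)/q:0\le a<q\}$. Each coordinate is an affine function of $\log q$ input bits. It is symmetric, lies in $[-1,1]$, and has variance between $1/4$ and $1/3$.

In the rest of this section, $S=\sum_sX_s$. Consider an ROBP of width $W$ that reads the $X_s$ in order, and let $V_s$ be its state after $X_s$. Put $\beta=2^{-13}$.

**Lemma 10 (Width Needed to Add)** *Suppose that*

*(A) $\ \mathbb E\,|S-\mathbb E[S\mid V_N]|^2\le\beta N$, and*

*(B) there are functions $\gamma_s$ with $\sum_s\Pr[X_s\ne\gamma_s(V_{s-1},V_s)]\le\beta N$.*

*Then $W\ge(cq\sqrt N/k)^k$.*

**Proof** Let $Z_N=\mathbb E[S\mid V_N]$ and $Z_s=\mathbb E[Z_N\mid X_1,\dots,X_s]$. Then $Z_s$ is a function $z(V_s)$ of the state, $Z_0=0$, and $\mathbb E|Z_N|^2\le kN$. Put $e_s=Z_s-Z_{s-1}-X_s$. These are martingale differences with sum $Z_N-S$, so $\sum_s\mathbb E|e_s|^2\le\beta N$.

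Call a state $v$ in layer $s-1$ good if
$$\mathbb E\big[\,|e_s|^2+1\{X_s\ne\gamma_s(V_{s-1},V_s)\}\ \big|\ V_{s-1}=v\big]\le2^{-11}.$$
The expected number of other states visited before layer $N$ is at most $2^{11}\cdot2\beta N=N/2$. This is condition 2 of Lemma 9.

For a unit vector $u$, the variable $\langle u,X_s\rangle$ is symmetric with variance $\sigma^2\ge1/4$ and fourth moment at most $4\sigma^4$. The Paley–Zygmund inequality gives $\Pr[\langle u,X_s\rangle\ge1/4]\ge1/16$. From a good state, $\Pr[|e_s|>1/8]\le1/32$. Condition 1 follows.

From a good state $v$, at least half of the $q^k$ values of $X_s$ are recovered correctly by $\gamma_s$ and have $|e_s|\le1/8$. These values lead to distinct states, all mapped within $2\sqrt k$ of $z(v)$. So a set of good states in one layer whose images are pairwise more than $4\sqrt k$ apart has size at most $2W/q^k$. The balls of radius $4\sqrt k$ around a maximal such set cover the images of all good states in that layer. Each of these balls is covered by $(129\sqrt k)^k$ balls of radius $1/16$.

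Thus condition 3 holds with $D=2W(129\sqrt k/q)^k$, and Lemma 9 gives the bound. ■

### 4.3. Intersections of Halfspaces

The hard function compares $S$ with a vector of thresholds that is read last. Let $R$ be a large absolute constant and put $\rho=R\sqrt{kN}$. By Hoeffding's inequality,
$$\Pr\big[S\notin[-\rho,\rho]^k\big]\le(Rk)^{-2}.\tag{2}$$

The coordinates of $S$ lie in a translate $\Lambda$ of $\frac2q\mathbb Z$. Let $Q$ be the least power of two with $Q\ge4kq\rho$. Let $T_1,\dots,T_k$ be independent and uniform on the $Q$ largest points of $\Lambda\cap(-\infty,\rho]$. Each $T_j$ is an affine function of $\log Q$ further bits. So
$$f(X,T)=\bigwedge_{j=1}^k1\{S_j\ge T_j\}$$
is an intersection of $k$ halfspaces on $k(N\log q+\log Q)$ variables. Here $S_j$ is the $j$th coordinate of $S$.

We have $\Pr[T_j\ge-\rho]\le1/2k$, and $T_j$ takes each value in $\Lambda\cap[-2\rho,\rho]$ with probability at least $1/(8kq\rho)$. Hence, for $y\in\Lambda^k\cap[-\rho,\rho]^k$ and $a\in\Lambda$ with $a\le y_j$,
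$$\Pr\big[T\le y\text{ coordinatewise, and }T_j>a\big]\ge\frac{\min\{y_j-a,\rho\}}{32k\rho}.\tag{3}$$

**Lemma 11** *Let $M$ be an ROBP that $\varepsilon$-approximates $f$, where $\varepsilon\le c/k^3$. Then (A) holds. For an absolute constant $c_1>0$, (B) holds in each of the following cases:*

1. *$q<c_1/(k^2\varepsilon)$;*
2. *$M\le f$ and $q<c_1\sqrt N/(k^{2.5}\varepsilon)$.*

**Proof** Let $X$ and $X'$ be two uniformly distributed sequences, coupled in any way so that they reach the same state $V_N$. Let $\mathcal B$ be the event that their sums $S$ and $S'$ both lie in $[-\rho,\rho]^k$. With a common independent $T$, the program gives the same output on both. So $f(X,T)\ne f(X',T)$ with probability at most $2\varepsilon$. Applying (3) to a coordinate where $S$ and $S'$ differ most gives
$$\mathbb E\big[\,|S-S'|\,1_{\mathcal B}\big]\le128k^{3/2}\rho\,\varepsilon=128Rk^2\varepsilon\sqrt N.\tag{4}$$

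For (A), take $X$ and $X'$ conditionally independent given $V_N$. On $\mathcal B$ we have $|S-S'|\le2\sqrt k\rho$. Off $\mathcal B$ we use (2), the bound $\mathbb E|S-S'|^4=O(k^2N^2)$ and Cauchy–Schwarz. This gives
$$2\,\mathbb E\,|S-\mathbb E[S\mid V_N]|^2=\mathbb E|S-S'|^2\le256R^2k^3\varepsilon N+O(N/R).$$
Choosing $R$ large and then $c$ small proves (A).

For (B), take $X$ and $X'$ conditionally independent given the whole path $V_0,\dots,V_N$. Given the path, the $X_s$ are independent, and $X_s$ is uniform on the values that lead from $V_{s-1}$ to $V_s$. Let $\gamma_s$ be any one of those values. Then $\Pr[X_s\ne\gamma_s]=\Pr[X_s\ne X_s']$.

Suppose that (B) fails, and let $J$ be the number of $s$ with $X_s\ne X_s'$. Then $\mathbb EJ>\beta N$, so
$$\Pr[J\ge\beta N/2]\ge\beta/2.\tag{5}$$

*Case 1.* Exchanging $X_s$ with $X'_s$ for any set of indices preserves the joint distribution. So, given the unordered pairs $\{X_s,X'_s\}$, the difference $S-S'$ is a sum of fixed vectors $d_s$ with independent uniform signs. Its second moment is $\sum|d_s|^2\ge4J/q^2$, and its fourth moment is at most $3(\sum|d_s|^2)^2$.

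By (5) and Paley–Zygmund, $|S-S'|\ge\sqrt{\beta N}/q$ with probability at least $\beta/24$. For large $R$, the event $\mathcal B$ fails with probability at most $\beta/48$. The left side of (4) is then $\Omega(\sqrt N/q)$, which contradicts the bound on $q$ when $c_1$ is small.

*Case 2.* Let $a_j=\sum_s\min\{X_{s,j},X'_{s,j}\}$. This is the $j$th coordinate of the sum of a hybrid of $X$ and $X'$. Every hybrid follows the same path, and $M\le f$. So $M$ rejects $(X,T)$ whenever $T_j>a_j$ for some $j$. Also,
$$\sum_j(S_j-a_j)+\sum_j(S_j'-a_j)=\sum_s\|X_s-X_s'\|_1\ge2J/q.$$
By (5) and symmetry, $\max_j(S_j-a_j)\ge\beta N/(2kq)$ with probability at least $\beta/4$. Now (2) and (3) give
$$\varepsilon\ge\frac\beta8\cdot\frac{\min\{\beta N/(2kq),\rho\}}{32k\rho}.$$
Since $\varepsilon\le c/k^3$, the minimum is not $\rho$. Thus $\varepsilon=\Omega(\sqrt N/(k^{2.5}q))$, which again contradicts the bound on $q$. ■

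**Proof of Theorem 2** Take $N=\lfloor n/(Ck\log(1/\varepsilon))\rfloor$, and let $q$ be the largest power of two allowed in case 1 of Lemma 11. For small $c$ we have $q\ge2$, and for large $C$ the function $f$ has at most $n$ variables. We pad it with irrelevant variables, which can be fixed in any approximating program without increasing its error. Lemmas 10 and 11 give width at least $(c\sqrt N/(k^3\varepsilon))^k$, as required.

Majority on $2N+1$ bits has the form $1\{S\ge T\}$ with $k=1$ and $q=2$, where $T$ is now a shifted binomial variable determined by the last $N+1$ bits. For large $N$, Stirling's formula gives (3) with a different absolute constant. No other property of $T$ was used. So the same argument gives width $\Omega(\sqrt n)$ for small constant error. ■

**Proof of Theorem 3(a)** Take $N=\lfloor n/(Ck\log(n/\varepsilon))\rfloor$, and let $q$ be the largest power of two allowed in case 2. Again $q\ge2$ and $f$ has at most $n$ variables. Lemmas 10 and 11 give width at least $(cN/(k^{3.5}\varepsilon))^k$. ■

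### 4.4. Prefix Covers Alone

The last example hides a hard function in each block of the input, and makes each block matter only rarely.

**Proof of Theorem 3(b)** Let $m=\lfloor n/((k+1)\log(n/\varepsilon))\rfloor$. Choose $\eta=2^{-\tau}$ in $(8\varepsilon/m,16\varepsilon/m]$ with $\tau$ an integer, and put $r=k\tau$. The input consists of $m$ consecutive blocks $(a_s,b_s,t_s)$, whose parts have lengths $r$, $r$ and $\tau$, followed by padding. Define
$$f=\sum_{s=1}^m\langle a_s,b_s\rangle\cdot1\{t_s=1^\tau\}\pmod 2.$$

A prefix that ends inside $t_s$ or the padding leaves one of at most four functions. A prefix that ends inside $a_s$ or $b_s$ leaves one of at most $4\cdot2^r=4/\eta^k$ functions. Two of the latter functions are within $\eta$ of each other if their completed blocks have the same parity. So covers of size $4$ suffice for $\delta\ge\eta$, and covers of size $4/\delta^k$ suffice for $\delta<\eta$.

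Now let $M$ have width $W\le2^r/4$. With probability at least $m\eta/2>4\varepsilon$, some $t_s$ equals $1^\tau$. Take the first such $s$ and fix all variables other than $a_s$ and $b_s$. Then $f$ is the inner product modulo two or its negation.

Let $A_v$ be the set of values of $a_s$ that lead to state $v$, and let $\mu_v$ be its density. By Parseval's identity, the correlation of $M$ with $f$ is at most
$$\sum_v\mathbb E_b\Big|\mathbb E_a\big[1_{A_v}(a)(-1)^{\langle a,b\rangle}\big]\Big|\le\sum_v\sqrt{\mu_v2^{-r}}\le\sqrt{W2^{-r}}\le\frac12.$$
The conditional error is at least $1/4$, so the total error exceeds $\varepsilon$. Any $\varepsilon$-approximating program therefore has width greater than $2^r/4\ge(m/16\varepsilon)^k/4$. ■

## 5. Conclusions

For functions of halfspaces, the cost of passing from prefix covers to a branching program is a factor $\sqrt n$ per halfspace. It rises to about $n$ for one-sided approximation and for general prefix-coverable functions.

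Some gaps remain. Theorems 1 and 2 differ by a factor $(k\log(1/\varepsilon))^{O(k)}$. For arbitrary product distributions, we obtain the optimal power of $n$ but do not match the lower bound in $1/\varepsilon$. Lemma 8 does give width $\tilde O(\sqrt n/\varepsilon)$ under every product distribution when the weights are integers of polylogarithmic bit length, and we do not know whether this restriction is needed. Finally, our constructions use the weights of the halfspaces. It would be interesting to build a program of optimal width from membership queries alone, in time close to its size.
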